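\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Op}{O_{\bbP}}
\newcommand{\op}{o_{\bbP}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\um}{\underline{m}}
\newcommand{\ur}{\underline{r}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tht}{\widetilde{\theta}}

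\title{Doubly robust debiased Bayesian inference:\\ A short proof of the Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Sert, Chakrabortty and Bhattacharya on their doubly robust debiased Bayesian posterior for the average treatment effect. The theorem asserts a Bernstein--von Mises limit in total variation when both nuisance models are correct, and contraction at the true effect when one of them is. Our proof keeps the variances of the working models instead of integrating them out. Given these variances, the whole cross-fitted posterior is exactly normal, and one Chebyshev bound controls both its mean and its variance. The argument covers the treatment effect and a single counterfactual mean at once, and allows the data distribution to change with the sample size.
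\end{abstract}

\section{Introduction}\label{sec_intro}

Learning an {\it average treatment effect} (ATE) from observational data involves two kinds of nuisance function, the outcome regressions and the propensity score. Doubly robust estimators combine them so that the bias is a product of the two estimation errors \citep{robins1994,bang2005}. With cross-fitting, such estimators remain efficient when the nuisances are fitted by flexible methods \citep{chernozhukov2018}.

Bayesian procedures with comparable guarantees have been obtained by adjusting the prior \citep{ray2020,breunig2025}, by correcting posterior draws \citep{yiu2025}, and by updating with an orthogonal loss \citep{javurek2026}. The {\it doubly robust debiased Bayesian} (DRDB) procedure of \citet{scb}, hereafter SCB, fits three normal working models in each fold, links them hierarchically, and averages over folds. The main result of SCB, their Theorem~2, has two parts. If both nuisance models are correct, the posterior satisfies a {\it Bernstein--von Mises} (BvM) theorem in total variation. If only one is correct, the posterior still contracts at the true ATE. Their proof approximates each Student posterior by a normal law and carries the errors through the hierarchy and the folds.

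We prove the same theorem without these approximations, by conditioning twice. First, {\it given the working variances}, the final posterior is already a normal law, so only two real random variables need to be studied. Second, {\it given the membership of a treatment arm}, the observations in that arm form an ordinary i.i.d.\ sample, so the random arm size causes no dependence. The tools themselves are classical, and Section~\ref{sec_comparison} records their origins. The one-arm theorem of SCB and their corollary on posterior means follow from the same argument.

Section~\ref{sec_setup} fixes notation and Section~\ref{sec_method} recalls the procedure. Section~\ref{sec_theory} states the results and compares the proofs, and Section~\ref{sec_discussion} discusses scope. Complete proofs are in the Supplement (Sections~\ref{sec_prelim}--\ref{sec_prelim_proof}).

\section{Setup and causal assumptions}\label{sec_setup}

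\subsection{Data and notation}

We observe $n$ independent copies $Z_1,\dots,Z_n$ of $Z=(Y,X,T)\sim P$. Here $X$ is a covariate vector, $T\in\{0,1\}$ is the treatment, and $Y=Y(T)$ for integrable potential outcomes $Y(0),Y(1)$. The law $P$ and the dimension of $X$ may depend on $n$, but the constants $\ell$, $C$ and $K$ below do not.

We write $Qg:=\int g\,\mathrm{d}Q$, and $\|g\|_q$ for the $L_q(P)$ norm. If $g$ is random, these integrals are over its argument only. The symbols $\bbP$, $\Op$ and $\op$ refer to the joint law of the data and all posterior draws. As in SCB, a dagger marks a true value and an underline marks a draw. Finally, $\dTV(Q,Q'):=\sup_B|Q(B)-Q'(B)|$.

\subsection{Identification}

For $t=0,1$, put $p_t:=P(T=t)$, $Q_t:=P(\,\cdot\mid T=t)$, and
\[
m_t^\dagger(X):=\bbE\{Y(t)\mid X\},\qquad e_t^\dagger(X):=P(T=t\mid X),\qquad r_t^\dagger:=p_t/e_t^\dagger .
\]

\begin{assumption}[Ignorability and positivity]\label{ass_causal}
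Given $X$, the treatment $T$ is independent of $\{Y(0),Y(1)\}$. Moreover, $e_t^\dagger\ge\ell>0$ for $t=0,1$.
\end{assumption}

\noindent It follows that $p_t\ge\ell$, $r_t^\dagger\le1/\ell$ and, for every $g(Z)$ and every integrable $h(X)$,
\begin{equation}\label{eq_basic}
\bbE(Y\mid X,T=t)=m_t^\dagger(X),\qquad Q_t(r_t^\dagger h)=Ph,\qquad Q_tg^2\le\|g\|_2^2/\ell .
\end{equation}
The target is
\[
\theta^\dagger:=a_1Pm_1^\dagger+a_0Pm_0^\dagger .
\]
Taking $(a_1,a_0)=(1,-1)$ gives the ATE, and taking $(1,0)$ gives $\bbE Y(1)$. In the second case, terms multiplied by $a_0$ are read as zero and nothing is required of the nuisances for arm $0$.

\section{Methodology}\label{sec_method}

We recall the construction of SCB. Split the data into $K\ge2$ folds of size $N:=n/K$. The split is independent of the data, and we treat it as fixed. For each fold, fit nuisance posteriors on the other folds and take one draw $(\um_0,\um_1,\ur_0,\ur_1)$. This draw is independent of the observations in the fold. We display the fold index $k$ only when several folds appear together.

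\paragraph{Three samples per fold.}
Let $\calI_2$ be the index set of the fold, and let $\calI_t:=\{i\in\calI_2:T_i=t\}$ for $t=0,1$. Define
\begin{equation}\label{eq_W}
W_t:=a_t\,\ur_t(X)\{Y-\um_t(X)\}\quad(t=0,1),\qquad W_2:=a_1\um_1(X)+a_0\um_0(X).
\end{equation}
Throughout, $t$ ranges over $\{0,1\}$ and $j$ over $\{0,1,2\}$, with $Q_2:=P$ and $p_2:=1$. Let $n_j:=|\calI_j|$, and let $\Qh_j$ be the empirical law of $(Z_i)_{i\in\calI_j}$. The $j$th sample, $\{W_j(Z_i)\}_{i\in\calI_j}$, has mean and variance
\[
\eta_j:=\Qh_jW_j,\qquad v_j:=\Qh_jW_j^2-\eta_j^2 .
\]

\paragraph{Working models and aggregation.}
The $j$th sample is modeled as i.i.d.\ $\calN(\beta_j,\tau_j^2)$, with prior $\pi(\beta_j,\tau_j^2)\propto\tau_j^{-2}$. The signed biases $\beta_0$ and $\beta_1$ are drawn independently from their posteriors. Given $b:=\beta_0+\beta_1$, the last model is parametrized by $\beta_2=\theta-b$, and $\theta$ is drawn from its posterior. Doing this independently in each fold gives $\theta^{(1)},\dots,\theta^{(K)}$. The {\it DRDB posterior} $\Pi^\CF$ is the law of
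\[
\theta^\CF:=\frac1K\sum_{k=1}^K\theta^{(k)}
\]
given the $\sigma$-field $\calF$ generated by the data and the nuisance draws.

If $v_j=0$, the posterior of $\beta_j$ is read as the point mass at $\eta_j$. The event that some $n_j\le2$ has probability tending to zero. The procedure may be defined arbitrarily there, and we ignore such events below.

\section{Theory}\label{sec_theory}

\subsection{Posterior calculations}

The following exact description of $\Pi^\CF$ is the basis of the proof.

\begin{proposition}[Conditional normality]\label{prop_normal}
Given $\calF$, let $G\sim\calN(0,1)$ and the $3K$ variables $U_{kj}\sim\chi^2_{n_{kj}-1}$ be independent. Then $\Pi^\CF$ is the law, given $\calF$, of $\thh+\sqrt V\,G$, where
\begin{equation}\label{eq_rep}
\thh:=\frac1K\sum_{k,j}\eta_{kj},\qquad V:=\frac1{K^2}\sum_{k,j}\frac{v_{kj}}{U_{kj}} .
\end{equation}
\end{proposition}

\noindent Here $n_jv_j/U_j$ is a posterior draw of $\tau_j^2$. Thus, given the working variances, the posterior is $\calN(\thh,V)$.

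\subsection{Main results}

\begin{assumption}[Nuisance posteriors]\label{ass_nuis}
There are nonrandom functions $m_t^*,r_t^*\in L_2(P)$ of $X$, and nonnegative sequences $\varepsilon_{m,n},\varepsilon_{r,n}\to0$ with $\sqrt n\,\varepsilon_{m,n}\varepsilon_{r,n}\to0$, such that in every fold and arm:
\begin{itemize}
\item[(a)] For every $M_n\to\infty$, the posterior probabilities of $\{\|\um_t-m_t^*\|_2>M_n\varepsilon_{m,n}\}$ and of $\{\|\ur_t-r_t^*\|_2>M_n\varepsilon_{r,n}\}$ are $\op(1)$.
\item[(b)] The norms $\|\ur_t(Y-\um_t)\|_4$, $\|\um_t\|_4$ and $\|\ur_t\|_\infty$ are $\Op(1)$, and $\bbE[\{Y-m_t^*(X)\}^2\mid X]\le C$.
\end{itemize}
\end{assumption}

Case \textbf{C2} means that $m_t^*=m_t^\dagger$ in each arm, Case \textbf{C3} that $r_t^*=r_t^\dagger$ in each arm, and Case \textbf{C1} that both hold. Let $W_j^\dagger$ be \eqref{eq_W} with the true nuisances in place of the draws, and put
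\begin{equation}\label{eq_phi}
\phi:=W_2^\dagger+\sum_t\frac{\mathbf 1\{T=t\}}{p_t}\,W_t^\dagger,\qquad \tht:=\frac1n\sum_{i=1}^n\phi(Z_i),\qquad \sigma^2:=\Var_P(\phi).
\end{equation}
For the ATE, the oracle estimator $\tht$ and its variance $\sigma^2/n$ are the quantities that SCB call $\Delta(m^\dagger,r^\dagger)$ and $c^2(m^\dagger,r^\dagger)$.

\begin{theorem}[SCB, Theorems 1 and 2]\label{thm_main}
Let Assumptions~\ref{ass_causal} and~\ref{ass_nuis} be satisfied.
\begin{itemize}
\item[(a)] In Case \textbf{C1}, with $\liminf_n\sigma^2>0$,
\[
\dTV\big(\Pi^\CF,\ \calN(\tht,\sigma^2/n)\big)=\op(1).
\]
\item[(b)] Put $\epsilon_n:=\varepsilon_{m,n}$ in Case \textbf{C2} and $\epsilon_n:=\varepsilon_{r,n}$ in Case \textbf{C3}. In either case, for every $M_n\to\infty$,
\[
\Pi^\CF\big\{|\theta-\theta^\dagger|\ge M_n(\epsilon_n+n^{-1/2})\big\}=\op(1).
\]
\end{itemize}
\end{theorem}

\begin{corollary}[SCB, Corollary 1]\label{cor_mean}
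The posterior mean is $\thh$. It equals $\tht+\op(n^{-1/2})$ in Case \textbf{C1}, and $\theta^\dagger+\Op(\epsilon_n+n^{-1/2})$ in Cases \textbf{C2} and \textbf{C3}.
\end{corollary}

\begin{remark}[Two conditions implicit in SCB]\label{rem_implicit}
SCB use the lower bound on $\sigma^2$ in their proof without listing it. Some such condition is needed: if $\sigma^2=0$, the comparison law is a point mass, at distance one from $\Pi^\CF$ whenever some $v_{kj}>0$.

They also write the rate in (b) as $\epsilon_n$, and their proof uses $n^{-1/2}=O(\epsilon_n)$. Under that condition the two statements coincide, and without it the rate $\epsilon_n$ can fail. For example, let $X$, a fair coin $T$ and standard normal $Y(0),Y(1)$ be independent, and take $\ur_t\equiv1$ and $\um_t\equiv1$. Case \textbf{C3} holds with $\epsilon_n=1/n$, but $nV\to4$ in probability by \eqref{eq_V} below. By Proposition~\ref{prop_normal}, intervals of length $o(n^{-1/2})$ then have vanishing posterior mass.
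\end{remark}

\begin{remark}[The conditional moment bound]\label{rem_square}
SCB print the last condition of Assumption~\ref{ass_nuis}(b) without the square and invoke it with the square. We have stated the form they use. Our proof also covers the printed form for their weights $\ur_t=\widehat p_t/\underline e_t$, where $\underline e_t\le1$ is a draw of the propensity for arm $t$ and $\widehat p_t$ is consistent for $p_t$. These weights satisfy $\|1/\ur_t\|_\infty=\Op(1)$, and then the conditional moment bound can be {\it dropped altogether}; see the end of Section~\ref{sec_proofs}.
\end{remark}

\subsection{Comparison with alternative proof strategies}\label{sec_comparison}

The only earlier proof of Theorem~\ref{thm_main} that we know is that of SCB. Table~\ref{tab_compare} shows what replaces each of its parts. We use none of their lemmas or propositions.

\begin{table}[ht]
\centering\small
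\caption{The two proofs. Numbers in the middle column refer to the supplement of SCB.}\label{tab_compare}
\medskip
\begin{tabular}{p{0.12\textwidth}p{0.45\textwidth}p{0.33\textwidth}}
\toprule
{\bf Step} & {\bf SCB} & {\bf Here}\\
\midrule
Shape & Three inequalities for mixtures and convolutions (Lemmas S1--S3), a Student-to-normal bound, and a normal-to-normal bound & Exact conditional normality, and continuity of the normal family\\[3pt]
Center & Five remainder terms, three of them averages of dependent summands & One bias identity and the Chebyshev bound\\[3pt]
Variance & Moment calculations (Lemma S5 and Corollary S1) & The same Chebyshev bound, applied to $W_j^2$\\[3pt]
Contraction & A second analysis of the posterior variance, for one arm and then for the ATE & Read off from $\thh+\sqrt V\,G$\\
\bottomrule
\end{tabular}
\end{table}

Writing a Student law as a normal scale mixture is standard \citep[Section~3.2]{gelman2014}, and related representations of the Behrens--Fisher distribution go back at least to \citet{ruben1960}. The closest use is in \citet{sert_ss}, where the mixture yields the bound for a {\it single} Student law that SCB import. We apply it to all $3K$ laws together, before any distance is taken, and this is what makes the intermediate comparisons unnecessary. Our Chebyshev bound is the usual sample-splitting lemma (\citealp{chernozhukov2018}; \citealp{kennedy2020}; \citealp[Lemma~1]{kennedy2022}), applied within an arm. The bias identity is the classical product formula of doubly robust estimation, which SCB call the drift term.

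General routes to BvM theorems include local quadratic expansion with tail control, as in \citet{javurek2026}, and Stein's method, which \citet{rosa2026} uses to obtain bounded-Lipschitz estimates. Those papers treat other posteriors, and their techniques are not needed for DRDB.

\section{Concluding discussion}\label{sec_discussion}

Once the working variances are retained, the asymptotics of DRDB reduce to those of $3K$ sample means and sample variances. Only the total variance $\sigma^2$ must be bounded away from zero. In particular, a constant conditional treatment effect, for which $W_2^\dagger$ has variance zero, needs no separate argument. The proof does use the prior $\pi\propto\tau_j^{-2}$, which is the one for which SCB prove their theorem. We have not examined their remark that other priors behave in the same way.

\clearpage
\section*{\centering\large Supplement: Proofs}
\setcounter{section}{0}
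\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{A preliminary result}\label{sec_prelim}

\begin{lemma}[Chebyshev bound]\label{lem_cheb}
Fix a fold and $j\in\{0,1,2\}$. Under Assumption~\ref{ass_causal}, $n_j/N=p_j+\op(1)$. If $g\in L_2(P)$ is random only through the nuisance draws of this fold, then
\[
|(\Qh_j-Q_j)g|\le\Op(n^{-1/2})\,\|g\|_2 .
\]
\end{lemma}

\section{Proofs of the main results}\label{sec_proofs}

\begin{proof}[Proof of Proposition~\ref{prop_normal}]
If $v_j>0$, the posterior density of $\beta_j$ is proportional to
\[
\int_0^\infty s^{-n_j/2-1}\exp\Big[-\frac{n_j\{v_j+(\beta_j-\eta_j)^2\}}{2s}\Big]\,\mathrm{d}s\ \propto\ \{v_j+(\beta_j-\eta_j)^2\}^{-n_j/2}.
\]
This is the Student law with $n_j-1$ degrees of freedom, center $\eta_j$ and squared scale $v_j/(n_j-1)$. By the definition of that law, we may take
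\[
\beta_j=\eta_j+\sqrt{v_j/U_j}\;G_j
\]
with independent $G_j\sim\calN(0,1)$ and $U_j\sim\chi^2_{n_j-1}$. The same formula holds if $v_j=0$. The law of $\beta_2=\theta-b$ given $b$ does not involve $b$, so $\theta^\CF=K^{-1}\sum_{k,j}\beta_{kj}$, with summands independent given $\calF$. Given also the $U_{kj}$, these summands are independent normal variables. Hence $\theta^\CF$ has conditional law $\calN(\thh,V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main} and Corollary~\ref{cor_mean}]
\underline{Roadmap.} {\it We first expand $\thh$ and $V$ without assuming that either nuisance model is correct. These expansions give part (b). For part (a), we replace $W_j$ by $W_j^\dagger$ and compare two normal laws. We only add finitely many $\Op$ and $\op$ terms, so dependence between samples or folds is irrelevant.}

\medskip\noindent{\bf Common expansions.}
By Proposition~\ref{prop_normal}, we may take $\theta^\CF=\thh+\sqrt V\,G$, and the posterior mean is $\thh$. By bounded convergence, the events in Assumption~\ref{ass_nuis}(a) have $\bbP$-probability tending to zero for every $M_n\to\infty$. Equivalently,
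\begin{equation}\label{eq_rates}
\|\um_t-m_t^*\|_2=\Op(\varepsilon_{m,n}),\qquad \|\ur_t-r_t^*\|_2=\Op(\varepsilon_{r,n}).
\end{equation}
By \eqref{eq_basic}, $Q_t\{r_t^\dagger(Y-\um_t)\}=P(m_t^\dagger-\um_t)$. The bias $\Gamma:=\sum_jQ_jW_j-\theta^\dagger$ of a fold is therefore
\begin{equation}\label{eq_drift}
\Gamma=\sum_ta_tQ_t\{(\ur_t-r_t^\dagger)(Y-\um_t)\}=\sum_ta_tQ_t\{(\ur_t-r_t^\dagger)(m_t^\dagger-\um_t)\}.
\end{equation}

Assumption~\ref{ass_nuis}(b) gives $\|W_j\|_4=\Op(1)$. Lemma~\ref{lem_cheb}, with $g=W_j$ and $g=W_j^2$, then yields
\[
\eta_j=Q_jW_j+\Op(n^{-1/2}),\qquad v_j=\Var_{Q_j}(W_j)+\op(1).
\]
Given $\calF$, the variable $U_j$ has mean $n_j-1$ and variance at most $2N$, so $U_j/N=p_j+\op(1)$. Substituting in \eqref{eq_rep}, and using $n=KN$ and $p_j\ge\ell$, we get
\begin{align}
\thh-\theta^\dagger&=\frac1K\sum_k\Gamma_k+\Op(n^{-1/2}),\label{eq_mean}\\
nV&=\frac1K\sum_{k,j}\frac{\Var_{Q_j}(W_{kj})}{p_j}+\op(1)=\Op(1).\label{eq_V}
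\end{align}

\medskip\noindent{\bf Proof of the contraction result.}
In Case \textbf{C2}, apply Cauchy--Schwarz to the second form in \eqref{eq_drift}, using $\|\ur_t-r_t^\dagger\|_\infty=\Op(1)$. In Case \textbf{C3}, apply it to the first form, using
\begin{equation}\label{eq_resid}
\|Y-\um_t\|_2\le\sqrt C+\|\um_t-m_t^*\|_2=\Op(1).
\end{equation}
In both cases, \eqref{eq_basic} and \eqref{eq_rates} give $\Gamma=\Op(\epsilon_n)$. By \eqref{eq_mean} and \eqref{eq_V}, both $\thh-\theta^\dagger$ and $\theta^\CF-\theta^\dagger$ are $\Op(\epsilon_n+n^{-1/2})$. The posterior probability in (b) has expectation $\bbP\{|\theta^\CF-\theta^\dagger|\ge M_n(\epsilon_n+n^{-1/2})\}$, which therefore tends to zero. This proves (b) and the corresponding part of Corollary~\ref{cor_mean}.

\medskip\noindent{\bf Proof of the BvM result.}
In Case \textbf{C1}, the second form in \eqref{eq_drift} gives $\Gamma=\Op(\varepsilon_{m,n}\varepsilon_{r,n})=\op(n^{-1/2})$. By \eqref{eq_rates}, $\|W_2-W_2^\dagger\|_2=\op(1)$. Since $W_t-W_t^\dagger=a_t\{(\ur_t-r_t^\dagger)(Y-m_t^\dagger)+\ur_t(m_t^\dagger-\um_t)\}$, we also have
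\begin{equation}\label{eq_L2}
\|W_t-W_t^\dagger\|_2\le\sqrt C\,\|\ur_t-r_t^\dagger\|_2+\|\ur_t\|_\infty\|\um_t-m_t^\dagger\|_2=\op(1).
\end{equation}

{\it The center.} Note that $Q_tW_t^\dagger=0$ and $Q_2W_2^\dagger=\theta^\dagger$. Lemma~\ref{lem_cheb}, with $g=W_j-W_j^\dagger$, gives
\[
\sum_j\eta_j-\sum_j\Qh_jW_j^\dagger=\Gamma+\sum_j(\Qh_j-Q_j)(W_j-W_j^\dagger)=\op(n^{-1/2}).
\]
With $g=W_t^\dagger$, whose $L_2(P)$ norm is at most $\sqrt C/\ell$, it gives
\[
\frac1N\sum_{i\in\calI_2}\phi(Z_i)-\sum_j\Qh_jW_j^\dagger=\sum_t\Big(\frac{n_t}{Np_t}-1\Big)\Qh_tW_t^\dagger=\op(1)\,\Op(n^{-1/2}).
\]
Subtracting and averaging over folds shows that $\thh-\tht=\op(n^{-1/2})$. This completes the proof of Corollary~\ref{cor_mean}.

{\it The variance.} The two residual terms of $\phi$ in \eqref{eq_phi} have mean zero given $X$, and their product is zero. Hence the three terms of $\phi$ are uncorrelated, and
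\[
\sigma^2=\sum_j\Var_{Q_j}(W_j^\dagger)/p_j .
\]
The $Q_j$-standard deviation of $W_j$ is $\Op(1)$, and it differs from that of $W_j^\dagger$ by at most $\ell^{-1/2}\|W_j-W_j^\dagger\|_2=\op(1)$. So \eqref{eq_V} becomes $nV=\sigma^2+\op(1)$.

{\it Total variation.} Let $D(x,y):=\dTV(\calN(x,y),\calN(0,1))$. Pointwise convergence of probability densities to a probability density implies convergence in total variation \citep{scheffe1947}. Thus $D(x,y)\to0$ as $(x,y)\to(0,1)$. For every Borel set $B$ we have $\Pi^\CF(B)=\bbE\{\calN(\thh,V)(B)\mid\calF\}$, and $\tht$ is $\calF$-measurable. Therefore
\[
\bbE\,\dTV\big(\Pi^\CF,\calN(\tht,\sigma^2/n)\big)\le\bbE\,\dTV\big(\calN(\thh,V),\calN(\tht,\sigma^2/n)\big)=\bbE\,D\Big(\frac{\sqrt n(\thh-\tht)}{\sigma},\frac{nV}{\sigma^2}\Big).
\]
Since $\liminf_n\sigma^2>0$, the argument of $D$ tends to $(0,1)$ in probability. As $0\le D\le1$, the right-hand side tends to zero. This proves (a).
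\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem_square}]
The constant $C$ entered only in \eqref{eq_resid}, in \eqref{eq_L2}, and in the bound on $\|W_t^\dagger\|_2$. Suppose instead that $\|1/\ur_t\|_\infty=\Op(1)$. Then $\|Y-\um_t\|_4\le\|1/\ur_t\|_\infty\|\ur_t(Y-\um_t)\|_4=\Op(1)$, which replaces \eqref{eq_resid}. In Case \textbf{C1}, write $W_t-W_t^\dagger=a_t\{(\ur_t-r_t^\dagger)(Y-\um_t)+r_t^\dagger(m_t^\dagger-\um_t)\}$. By Cauchy--Schwarz and $\|h\|_4^2\le\|h\|_\infty\|h\|_2$,
\[
\|W_t-W_t^\dagger\|_2\le\|\ur_t-r_t^\dagger\|_\infty^{1/2}\,\|\ur_t-r_t^\dagger\|_2^{1/2}\,\|Y-\um_t\|_4+\ell^{-1}\|\um_t-m_t^\dagger\|_2=\op(1).
\]
This replaces \eqref{eq_L2}, and it also gives $\|W_t^\dagger\|_2\le\|W_t\|_2+\op(1)=\Op(1)$.
\end{proof}

\section{Proof of the preliminary lemma}\label{sec_prelim_proof}

\begin{proof}[Proof of Lemma~\ref{lem_cheb}]
The count $n_j$ is binomial with parameters $N$ and $p_j\ge\ell$. Chebyshev's inequality gives the first claim, and hence $\bbP(n_j<N\ell/2)\to0$. Now condition on the nuisance draws of the fold and on the set $\calI_j$, which is nonrandom when $j=2$. Then $g$ is fixed, and $(Z_i)_{i\in\calI_j}$ are i.i.d.\ with law $Q_j$. If $n_j\ge N\ell/2$, the variable $(\Qh_j-Q_j)g$ has conditional mean zero and conditional variance at most $Q_jg^2/n_j\le2K\|g\|_2^2/(\ell^2n)$. For every $M>0$, Chebyshev's inequality therefore gives
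\[
\bbP\big\{|(\Qh_j-Q_j)g|>Mn^{-1/2}\|g\|_2\big\}\le\frac{2K}{\ell^2M^2}+\bbP(n_j<N\ell/2).\qedhere
\]
\end{proof}

\end{document}
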